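# Fast Rates for Regularized Objectives without Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Sridharan, Srebro and Shalev-Shwartz on $1/n$ rates for strongly convex objectives with a generalized linear stochastic component. The proof consists of one elementary induction on the sample size and one application of McDiarmid's inequality. It needs no peeling, no Rademacher complexity bounds and no convex duality. It covers the full original statement, including arbitrary norms, non-convex losses and uniformity over the domain, and it lowers the constant $32$ in the bound to $8$.

## 1 Introduction

Let $\theta_1,\ldots,\theta_n$ be independent copies of a random variable $\theta$. We wish to compare the population and empirical objectives

$$F(\mathbf w)=\mathbb E_\theta[f(\mathbf w;\theta)],\qquad \hat F(\mathbf w)=\frac1n\sum_{i=1}^n f(\mathbf w;\theta_i) \tag{1}$$

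on a domain $\mathbf W$, when the randomness enters through the loss of a linear prediction:

$$f(\mathbf w;\theta)=\ell(\langle \mathbf w,\phi(\theta)\rangle;\theta)+r(\mathbf w). \tag{2}$$

Write $\mathbf w^\star$ for the minimizer of $F$ and $\hat{\mathbf w}$ for a minimizer of $\hat F$. Suppose that $\ell$ is $L$-Lipschitz, $\phi$ is bounded by $B$, and $F$ is $\lambda$-strongly convex. Sridharan, Srebro and Shalev-Shwartz [1] proved that for each $a>0$, with probability at least $1-\delta$, every $\mathbf w\in\mathbf W$ satisfies

$$F(\mathbf w)-F(\mathbf w^\star)\le(1+a)\,[\hat F(\mathbf w)-\hat F(\mathbf w^\star)]_+ +\frac{8(1+\frac1a)L^2B^2\,(32+\log(1/\delta))}{\lambda n}, \tag{3}$$

where $[x]_+=\max(x,0)$. The SVM objective is the best known instance.

Their proof cuts $\mathbf W$ into infinitely many shells according to sub-optimality. It rescales each shell, bounds its Rademacher complexity using a separate theorem on linear classes [2], and sums over the shells.

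We show that the whole domain can be treated at once. We subtract a small multiple of $F(\mathbf w)-F(\mathbf w^\star)$ from the sampling error. Strong convexity then bounds the expected supremum directly, one observation at a time. A one-line inequality transfers this bound to a ratio with bounded differences, and (3) follows.

## 2 Main Result

The assumptions are those of [1]. The domain $\mathbf W$ is a closed convex subset of a Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$.

**Lipschitz continuity and boundedness** For every $\theta$, the map $z\mapsto\ell(z;\theta)$ is $L$-Lipschitz and $\|\phi(\theta)\|_*\le B$.

**Strong convexity** The function $F$ is $\lambda$-strongly convex, with $\lambda>0$. This means that for $\mathbf u,\mathbf v\in\mathbf W$ and $\alpha\in[0,1]$,

$$F(\alpha\mathbf u+(1-\alpha)\mathbf v)\le\alpha F(\mathbf u)+(1-\alpha)F(\mathbf v)-\tfrac\lambda2\alpha(1-\alpha)\|\mathbf u-\mathbf v\|^2. \tag{4}$$

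The left side is at least $F(\mathbf w^\star)$. Taking $\mathbf u=\mathbf w$ and $\mathbf v=\mathbf w^\star$, dividing by $\alpha$ and letting $\alpha\to0$ gives

$$F(\mathbf w)-F(\mathbf w^\star)\ge\tfrac\lambda2\|\mathbf w-\mathbf w^\star\|^2. \tag{5}$$

None of $\ell$, $r$ and $\hat F$ is assumed convex, and $\mathbf W$ may be unbounded. As in [1], suprema over $\mathbf W$ are taken to be measurable.

**Theorem 1.** *Let $f$ have the form (2) and satisfy the assumptions above. Fix $a>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\mathbf w\in\mathbf W$,*

$$
\begin{aligned}
F(\mathbf w)-F(\mathbf w^\star)&\le(1+a)\,[\hat F(\mathbf w)-\hat F(\mathbf w^\star)]_+ +\frac{8(1+\frac1a)L^2B^2\,(8+\log(1/\delta))}{\lambda n}\\
&\le(1+a)\,(\hat F(\mathbf w)-\hat F(\hat{\mathbf w}))+\frac{8(1+\frac1a)L^2B^2\,(8+\log(1/\delta))}{\lambda n}.
\end{aligned}
$$

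This is Theorem 1 of [1] with $8$ in place of $32$. The consequences drawn there for $\ell_p$ regularizers and for SVM oracle inequalities use only the statement of the theorem, so they carry over.

## 3 Proof of Main Result

The only outside result we use is **McDiarmid's inequality** [3]. Let $R$ be a function of $n$ independent random variables, and suppose that changing any one of them changes $R$ by at most $b$. Then $R\le\mathbb E R+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

Write $D=F-F(\mathbf w^\star)$ and $\hat D=\hat F-\hat F(\mathbf w^\star)$. We may assume $LB>0$, since otherwise $D=\hat D$. Define the following functions on $\mathbf W$:

$$h_\theta(\mathbf w)=\ell(\langle\mathbf w,\phi(\theta)\rangle;\theta)-\ell(\langle\mathbf w^\star,\phi(\theta)\rangle;\theta),\qquad \bar h=\mathbb E_\theta h_\theta,\qquad X_n=\sum_{i=1}^n(\bar h-h_{\theta_i}).$$

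The regularizer cancels in $D-\hat D$, so $X_n=n(D-\hat D)$. The increments of $h_\theta$ are dominated by those of the affine function $z_\theta(\mathbf w)=L\langle\mathbf w-\mathbf w^\star,\phi(\theta)\rangle$:

$$|h_\theta(\mathbf u)-h_\theta(\mathbf v)|\le|z_\theta(\mathbf u)-z_\theta(\mathbf v)|\le LB\|\mathbf u-\mathbf v\|. \tag{6}$$

We first show that adding $X_n$ to a strongly concave function raises its supremum only slightly on average. All suprema are over $\mathbf W$.

**Lemma 2.** *Let $A:\mathbf W\to\mathbb R$ be bounded above, and let $-A$ be $\mu$-strongly convex, with $\mu>0$. Then for every $n\ge0$,*

$$\mathbb E\sup(A+X_n)\le\sup A+\frac{2nL^2B^2}{\mu}.$$

*Proof.* For any two functions $G,g$ on $\mathbf W$, let

$$T(G,g)=\frac{\sup(G+2g)+\sup(G-2g)}2=\sup_{\mathbf u,\mathbf v}\left\{\frac{G(\mathbf u)+G(\mathbf v)}2+|g(\mathbf u)-g(\mathbf v)|\right\}. \tag{7}$$

The absolute value may be inserted because $\mathbf u$ and $\mathbf v$ can be exchanged. Strong convexity at the midpoint gives $\frac12(A(\mathbf u)+A(\mathbf v))\le\sup A-\frac\mu8\|\mathbf u-\mathbf v\|^2$. Hence, by (6) and (7),

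$$T(A,z_\theta)\le\sup A+\max_{s\ge0}\left(LBs-\frac{\mu s^2}8\right)=\sup A+\frac{2L^2B^2}\mu. \tag{8}$$

The same midpoint inequality, with $\mathbf v=\mathbf w^\star$, shows that $A$ decreases at least quadratically at infinity. So $A$ plus any Lipschitz function is bounded above, and the suprema below are bounded random variables.

We now induct on $n$, for all $A$ at once. The case $n=0$ is trivial. For $n\ge1$, fix $\theta_1,\ldots,\theta_{n-1}$, and write $G=A+X_{n-1}$ and $\theta=\theta_n$. The function $A+X_n$ is the average of $G+2\bar h$ and $G-2h_\theta$. Also $\sup(G+2\bar h)\le\mathbb E_\theta\sup(G+2h_\theta)$. Therefore

$$\mathbb E_\theta\sup(A+X_n)\le\mathbb E_\theta\,T(G,h_\theta)\le\mathbb E_\theta\,T(G,z_\theta), \tag{9}$$

where the second inequality follows from (6) and (7).

Next fix $\theta$ instead. Since $z_\theta$ is affine, both $A+2z_\theta$ and $A-2z_\theta$ satisfy the assumptions of the lemma with the same $\mu$. Applying the induction hypothesis to each and averaging gives

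$$\mathbb E_{\theta_1,\ldots,\theta_{n-1}}T(G,z_\theta)\le T(A,z_\theta)+\frac{2(n-1)L^2B^2}\mu. \tag{10}$$

Taking expectations in (9), and then using (10) and (8), completes the induction. □

*Proof of Theorem 1.* Let $\kappa=2L^2B^2/(\lambda n)$, and let $c>0$ be a constant to be chosen below. Set

$$Z=\sup\,(D-\hat D-cD),\qquad R=\sup\frac{D-\hat D}{cD+\kappa/c}.$$

Lemma 2, with $A=-cnD$ and $\mu=cn\lambda$, gives $\mathbb EZ\le\kappa/c$. Evaluating at $\mathbf w^\star$ shows that $Z\ge0$. Since $D-\hat D\le cD+Z$ and $D\ge0$,

$$R\le1+\frac{Z}{\kappa/c},\qquad\text{and so}\qquad\mathbb ER\le2. \tag{11}$$

By (6) and $h_\theta(\mathbf w^\star)=0$, changing one observation changes the numerator $D(\mathbf w)-\hat D(\mathbf w)$ by at most $2LB\|\mathbf w-\mathbf w^\star\|/n$. The denominator does not depend on the sample, and by (5),

$$cD(\mathbf w)+\kappa/c\ge2\sqrt{\kappa D(\mathbf w)}\ge2LB\|\mathbf w-\mathbf w^\star\|/\sqrt n. \tag{12}$$

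Thus $R$ changes by at most $1/\sqrt n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$R\le t:=2+\sqrt{\log(1/\delta)/2}.$$

Choose $c=\gamma/t$, where $\gamma=\frac a{2(1+a)}$. The event $R\le t$ then says that, everywhere on $\mathbf W$,

$$(1-\gamma)D\le\hat D+\kappa t^2/\gamma. \tag{13}$$

We have $\frac1{1-\gamma}=\frac{2(1+a)}{2+a}\le\min(1+a,\,2)$ and $t^2\le8+\log(1/\delta)$. Hence

$$D\le(1+a)[\hat D]_+ +4\left(1+\tfrac1a\right)\kappa\,(8+\log(1/\delta)),$$

which is the first inequality of the theorem. The second holds because $\hat F(\hat{\mathbf w})\le\min(\hat F(\mathbf w),\hat F(\mathbf w^\star))$. □

## 4 Comparison with Previous "Fast Rate" Proofs

The simplest earlier proof of the full theorem that we know is the original one [1], which adapts the localization method of Bartlett *et al* [4]. We keep its observation that (5) controls the range of the excess loss, so that McDiarmid's inequality is enough. Its other components are replaced as follows.

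- The proof in [1] imports a Rademacher deviation bound, the Lipschitz contraction principle, and the complexity bound of Kakade *et al* [2], which rests on Fenchel duality. Apart from the concentration step, all of this is replaced by the induction in Lemma 2.
- It builds classes reweighted by a shell index and bounds their complexity by a geometric series over the shells. This is replaced by the pointwise inequality (11).
- It treats the innermost shell and the outer shells as separate cases. Here (13) holds for every $\mathbf w$.

There is also a small difference in the handling of constants. Equation (20) of [1] uses $\sup|h|$ where the bounded differences argument calls for the length of the range of $h$, which can be twice as large. We use the full range, so our proof also confirms the constants stated in [1].

Several of the individual steps have known origins. The two inequalities in (9) are the single-observation steps of the classical symmetrization and contraction arguments; see Ledoux and Talagrand [5] and Meir and Zhang [6]. Inequality (8) is a primal form of the fact that a strongly convex function has a smooth conjugate. Kakade *et al* [2, 7] apply that fact one term at a time to bound Rademacher complexities. These steps fit into a single induction here because strong convexity survives the addition of an affine function.

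Localizing by a negative term, as $Z$ does, is the idea behind the offset complexities of Liang *et al* [8]. Kanade *et al* [9] obtain exponential tails for processes with quadratic offsets through an exponential Efron–Stein inequality. Dividing by the excess risk plus a constant, as $R$ does, is also standard; see Massart and Nédélec [10] and Blanchard *et al* [11]. Those papers bound the mean of the ratio by a peeling lemma. Our shortcut is to use the two devices together. The mean of $Z$ is easy to bound, $R$ concentrates easily, and (11) connects them.

Stability arguments give $1/n$ rates without the linear structure (2). Shalev-Shwartz *et al* [12] proved such a rate in expectation. Klochkov and Zhivotovskiy [13] proved it with high probability up to a factor $\log n$, which a recent preprint of Nguyen-Cung and Nguyen [14] removes. These bounds require curvature of the empirical objective, and an optimization error $\epsilon$ costs order $\sqrt\epsilon$ in them. They therefore do not give Theorem 1, where only $F$ is strongly convex and the cost is $(1+a)\epsilon$.

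## 5 Summary

The fast rate of [1] follows from two direct uses of strong convexity. At midpoints, it limits how much each observation can raise an expected supremum. At the minimizer, it gives the normalized sampling error bounded differences. Together these prove the theorem in its original generality, with a smaller constant and with McDiarmid's inequality as the only cited tool.
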